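# Per-Rating Privacy without Sensitivity Analysis: Bounded Per-User Statistics at Sampling Error, in Exponential Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The private recommender of McSherry and Mironov protects each rating by limiting its influence on a user's contribution to the item covariance matrix. We ask how much accuracy can be gained by abandoning this approach.

Fix in advance any $m$ functions from a user's record to $[0,1]$, where a record holds ratings of $d$ items on a finite scale. A single rating may change all of the functions arbitrarily. We construct a mechanism with pure per-rating $\epsilon$-differential privacy that releases their totals over $n$ users. A total of size $N$ has error $\tilde O(\sqrt{N/\epsilon}+1/\epsilon)$, where the hidden factor is polylogarithmic in $n$, $d$ and $m$. In particular, the covariance of two items can be estimated from $\tilde O(1/\epsilon)$ common raters, after any bounded per-user preprocessing and with no down-weighting. A standard reconstruction attack shows that the error is optimal up to logarithms for $1/\epsilon\le N\le d/\epsilon$.

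The mechanism takes exponential time. We prove that any purely private mechanism with this guarantee that treats the functions as a black box must evaluate them $\exp(d/\mathrm{polylog}\,d)$ times in the worst case.

**Keywords:** differential privacy, recommender systems, query release, lower bounds

## 1. MOTIVATION

Much of what a recommender system learns is a sum over users. Each user's ratings are centered, rescaled or regressed on known factors, and products of the results are accumulated. McSherry and Mironov [19] made such a system private by bounding the effect of one rating on each stage and adding noise in proportion. This method has two costs.

**Prolific users.** One rating by a user with $c$ ratings enters about $c$ covariances. The system of [19] therefore scales that user down by $\sqrt c$ for Gaussian noise, or by $c$ for Laplace noise. If users have about $c$ ratings each, a pair of items is lost in the noise until it has on the order of $\sqrt c/\epsilon$ or $c/\epsilon$ common raters, respectively.

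**Unstable preprocessing.** Each transformation of a user's ratings needs its own stability theorem. Centering by a damped mean has one [19, Theorem 4]. Centering by a median does not, and neither does assigning the user to the nearest cluster. In both cases one rating can change everything the user contributes.

The second cost appears unavoidable. If one rating can rewrite a user's whole contribution, hiding a rating looks as hard as hiding a user, and that is known to require polynomially many users in the number of items [4]. We show that this appearance is misleading: with unlimited computation, both costs disappear.

### 1.1 Contributions

Our main result (Theorem 4) concerns any $m$ statistics of a user's record that take values in $[0,1]$ and are fixed in advance. Under pure per-rating privacy, we release a synthetic data set on which, with high probability, every total $N_j$ is reproduced as some $\hat N_j$ with

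$$\Bigl|\sqrt{\hat N_j}-\sqrt{N_j}\Bigr|\;\le\;\mathrm{polylog}(n,d,m)/\sqrt\epsilon .$$

For a count, this is within logarithmic factors of the error caused by sampling an $\epsilon$ fraction of the users.

This determines how far the measurement of co-rating counts in [19] can be improved. Suppose users have at most $c$ ratings and the counts are at most $N$, where $N\ge1/\epsilon$. Under approximate privacy with small inverse-polynomial $\delta$, the optimal error is

$$\tilde\Theta\Bigl(\min\bigl\{\sqrt{N/\epsilon},\ \sqrt c/\epsilon\bigr\}\Bigr).$$

Gaussian noise gives the second term, our mechanism gives the first, and a known attack (Theorem 6) matches both.

We also prove a computational lower bound (Theorem 7). A mechanism that can only evaluate the statistics needs $\exp(d/\mathrm{polylog}\,d)$ evaluations to match our guarantee under pure privacy, and $d^{\Omega(\log d)}$ evaluations when $\delta\le 1/d$. An efficient mechanism of this accuracy must therefore use knowledge of the statistics, such as a sensitivity bound.

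These results are asymptotic. Our mechanism enumerates all data sets and has large logarithmic factors, so we claim no practical gain on the Netflix data.

### 1.2 Related Work

The closest work is by Ghazi, Kumar, Manurangsi and Steinke [13], who study query release under per-attribute privacy. For $k$-way marginals they obtain error $O(k^{3/4}\sqrt{n\log d/\epsilon})$ under concentrated privacy, averaged over groups of queries on disjoint attributes. They leave a bound on the maximum error open. Theorem 4 gives one, with the same rate $\sqrt{n/\epsilon}$ but higher powers of $k$ and of the logarithms. It also holds under pure privacy, scales with each query's own total, and covers queries that read every attribute.

Mechanisms that hide an entire user also hide a rating. They include those of Blum, Ligett and Roth [2], private multiplicative weights [14], its relative-error version [12], and the recent pure mechanisms of Fitzsimons [11] and Zou [23]. Their general error bounds are polynomial in the logarithm of the number of possible records, and hence in $d$. This is necessary for per-user privacy [4, 15]. Later private recommenders [5, 16] also protect entire users, and their accuracy guarantees assume low-rank structure.

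We use several existing ideas. Our selection step is the exponential mechanism [20] with a distance score, as in inverse sensitivity mechanisms [1]. Keeping a set of data sets consistent with past answers comes from the median mechanism [21]. Generalizing from a random sample of queries, and then repairing the remaining errors, appears in [7, 8]. Our covering argument adapts the potential of [14]. What we add is a way to apply generalization only near the true data set, at a sequence of doubling distances, without publishing that neighborhood.

Theorem 6 is the attack of [6, 10], and related bounds for contingency tables appear in [17]. Theorem 7 uses the fingerprinting argument of [3, 9], in the spirit of hardness results based on traitor tracing [7, 22]. The cost of privately evaluating a single black-box function of a data set is studied in [18].

## 2. RECOMMENDATION STATISTICS

There are $n$ users and $d$ items. Let $\Sigma$ be a finite set of $\sigma\ge2$ symbols, consisting of the possible ratings and a blank. A *record* is an element of $\Sigma^d$. A *data set* $x$ has one record $x_u$, possibly all blank, for each user $u$.

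A *per-user statistic* is any function $q:\Sigma^d\to[0,1]$. Given public statistics $q_1,\dots,q_m$, we want the totals

$$N_j(x)=\sum_u q_j(x_u).$$

**Co-rating counts.** Let $e_{ui}$ indicate that user $u$ rated item $i$. The number of common raters of items $i$ and $j$ is the total $N_{ij}=\sum_u e_{ui}e_{uj}$.

**Covariances.** Let $\hat r_u\in[-B,B]^d$ be obtained from $x_u$ by any public rule. The unweighted form of the matrix used in [19] is

$$\mathrm{Avg}_{ij}(x)=\frac1{N_{ij}}\sum_u e_{ui}e_{uj}\,\hat r_{ui}\hat r_{uj}.$$

Up to scaling and shifting, each entry is a ratio of two totals.

## 3. DIFFERENTIAL PRIVACY

Write $\mathrm{dist}$ for the number of entries in which two data sets, or two records, differ. For a nonempty set $G$ of data sets, let $\mathrm{dist}(x,G)=\min_{z\in G}\mathrm{dist}(x,z)$.

DEFINITION 1. *A mechanism $\mathcal M$ is* per-rating $(\epsilon,\delta)$-differentially private *if, for all $x,x'$ at distance one and all events $S$,*

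$$\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]+\delta .$$

This covers adding, removing or changing a rating. We abbreviate it to *$(\epsilon,\delta)$-private*, or *$\epsilon$-private* in the pure case $\delta=0$. Throughout, $0<\epsilon\le1$.

We use two standard facts. Privacy parameters add under adaptive composition. For data sets at distance $t$, group privacy gives

$$\Pr[\mathcal M(x)\in S]\le e^{t\epsilon}\bigl(\Pr[\mathcal M(x')\in S]+t\delta\bigr).$$

Our mechanism reads the data only through the following case of the exponential mechanism.

THEOREM 1 ([20]). *Given $K$ public nonempty sets of data sets, select one of them, $G$, with probability proportional to $\exp(-\epsilon_0\,\mathrm{dist}(x,G)/2)$. This is $\epsilon_0$-private. Except with probability $e^{-\tau}$, $\mathrm{dist}(x,G)$ exceeds the smallest of the $K$ distances by at most $2(\ln K+\tau)/\epsilon_0$.*

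## 4. ALGORITHM AND ANALYSIS

We outline the argument before giving its details.

**Answering a few queries.** Theorem 1 can publish answers to $s$ queries that are correct for some data set within distance about $s/\epsilon$ of $x$. For small $s$ these answers are accurate for $x$. For large $s$, that distance is enough to alter every user.

**Doubling.** The data sets within distance $k$ of $x$ have only about $\exp(k/a^2)$ distinguishable answer vectors at resolution $a$, ignoring logarithms. Take $a$ somewhat larger than $1/\sqrt\epsilon$. Then two data sets within distance $2s/\epsilon$ of $x$ that agree on $s$ random queries nearly agree on most queries. We can therefore answer $2s$ further queries, *among data sets consistent with the answers already published*. The distance from $x$ doubles, but most answers barely move. After logarithmically many doublings, every query has been answered.

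**Repairing.** A fraction of the answers may still be wrong. We repeat the process on the vector of errors. This vector is sparse, so more of its coordinates can be sampled at the same cost, and each pass halves our bound on the number of wrong answers.

### 4.1 Notation

Fix a failure probability $\beta\in(0,1)$ and set

$$L=\lceil\log_2(16\,n\,d\,m\,\sigma/\beta)\rceil,\qquad \epsilon_0=\epsilon/L^2,\qquad a=40L^3/\sqrt\epsilon .$$

Thus $a^2\epsilon_0=1600L^4$. For $t\ge1$ let

$$s_t=6L^2\,2^t,\qquad k_t=12Ls_t/\epsilon_0 .$$

We work with square roots of totals, and write $f_j(z)=\sqrt{N_j(z)}\in[0,\sqrt n]$.

### 4.2 Nearby Data Sets

We first count the answer vectors near $x$. The set constructed here depends on $x$ and is used only in the analysis.

THEOREM 2. *For every data set $x$ and every $k\ge1$, there is a set $\mathcal C\subset\mathbb R^m$ with*

$$\ln|\mathcal C|\le 8L^2k/a^2$$

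*such that each $z$ with $\mathrm{dist}(x,z)\le k$ has some $v\in\mathcal C$ with $\|f(z)-v\|_\infty\le a$.*

PROOF. Give each pair of a user $u$ and a record $r$ the initial weight

$$w(u,r)=(nd\sigma)^{-\mathrm{dist}(x_u,r)} .$$

The weights of one user sum to at most $(1+1/(nd))^d\le1+2/n$. Fix $z$ within distance $k$ of $x$, and define

$$\Phi(w)=\sum_{u,r}w(u,r)-n-\sum_u\ln w(u,z_u).$$

Since $t-1-\ln t\ge0$ for all $t>0$, we have $\Phi\ge0$ for all positive weights. Initially $\Phi\le2+k\ln(nd\sigma)\le kL$.

Let $W_j=\sum_{u,r}w(u,r)q_j(r)$. Suppose that some $j$ has $h=|\sqrt N-\sqrt W|>a$, where $N=N_j(z)$ and $W=W_j$. Put

$$\eta^*=\frac{|N-W|}{2(N+W)} .$$

Since $h\ge1$ and $\sqrt N+\sqrt W\le2\sqrt n+h$,

$$\frac12\;\ge\;\eta^*\;\ge\;\frac{h}{2(\sqrt N+\sqrt W)}\;\ge\;\frac1{6\sqrt n}.$$

Let $\eta$ have the sign of $N-W$, with $|\eta|$ the power of two in $(\eta^*/2,\eta^*]$. Multiply each weight $w(u,r)$ by $e^{\eta q_j(r)}$. For $q\in[0,1]$ we have $e^{\eta q}\le1+\eta q+\eta^2q$, so the change in $\Phi$ is at most

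$$-\eta(N-W)+\eta^2W\;\le\;-\frac{|\eta|\,|N-W|}2\;\le\;-\frac{(N-W)^2}{8(N+W)}\;\le\;-\frac{h^2}8 .$$

Repeat while such a $j$ exists. The process stops after at most $8kL/a^2$ steps, and then $v=(\sqrt{W_j})_j$ is within $a$ of $f(z)$ in every coordinate.

This vector is determined by $x$ and the sequence of pairs $(j,\eta)$. There are at most $2m\log_2(12\sqrt n)\le8mn$ possible pairs. As $8mn+1\le e^L$, there are at most $\exp(8L^2k/a^2)$ sequences of the permitted lengths. □

The proof assumes nothing about how $q_j$ varies between neighboring records. It needs only that a record has few neighbors.

### 4.3 Halving the Errors

A pass starts from a public estimate $y\in\mathbb R^m$, a tolerance $\rho\ge0$, and a bound $M\in[1,m]$ on the number of coordinates whose error exceeds $\rho$. Define the *excess* of a data set $z$ by

$$F_j(z)=\psi\bigl(f_j(z)-y_j\bigr),\qquad \psi(t)=\mathrm{sign}(t)\max\{|t|-\rho,\,0\}.$$

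The function $\psi$ is 1-Lipschitz and satisfies $|t-\psi(t)|\le\rho$. Let $\bar F_j(z)$ be $F_j(z)$ rounded to the nearest integer, with a fixed rule for ties. Let $T$ be the least $t\ge1$ with $s_t\ge M$, so that $T\le L$.

**Refine$(y,\rho,M)$**

1. Let $G_0$ contain every data set $z$ for which $F(z)$ has at most $M$ nonzero coordinates.
2. For $t=1,\dots,T$:
   - (a) Form $J_t$ by including each $j\le m$ independently with probability $\min\{1,s_t/M\}$.
   - (b) Keep those $z\in G_{t-1}$ for which $F(z)$ has at most $2s_t$ nonzero coordinates in $J_t$. Partition them into cells by the value of $(\bar F_j(z))_{j\in J_t}$.
   - (c) Select a cell $G_t$ using Theorem 1.
3. Since $J_T$ contains every index, $\bar F$ is constant on $G_T$. Return $y$ plus this constant vector.

If there is ever no cell to select, the entire mechanism stops and outputs the blank data set.

THEOREM 3. *Refine is $L\epsilon_0$-private. Suppose that $|f_j(x)-y_j|>\rho$ for at most $M$ indices. Then, except with probability $3Le^{-3L}$, it returns a vector $y'$ such that $|f_j(x)-y'_j|>\rho+5aL$ for at most $M/2$ indices.*

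PROOF. The sets $J_t$ are independent of $x$. The cells in each step are determined by the public inputs, these sets and the earlier selections. Thus $x$ is used only in at most $L$ applications of Theorem 1, which proves privacy for all inputs.

For accuracy, the hypothesis says that $x\in G_0$. Let $x^t$ be a member of $G_t$ nearest to $x$, with ties broken by a fixed rule, so that $x^0=x$.

*The distance grows geometrically.* The data set $x^{t-1}$ is determined before $J_t$ is drawn, and its excess has at most $M$ nonzero coordinates. At most $s_t$ of them fall in $J_t$ in expectation. By the Chernoff bound, $x^{t-1}$ is kept in step (b) except with probability $e^{-s_t/3}$.

Each $F_j$ ranges within an interval of length $\sqrt n$, so $\bar F_j$ takes at most $3n$ values. A cell is specified by at most $2s_t$ pairs of an index and a nonzero value. The number of cells is therefore at most

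$$(3mn+1)^{2s_t}\le e^{2Ls_t}.$$

If $x^{t-1}$ is kept, Theorem 1 shows that, except with probability $e^{-Ls_t}$,

$$\mathrm{dist}(x,x^t)\le\mathrm{dist}(x,x^{t-1})+6Ls_t/\epsilon_0 .$$

When none of these failures occurs, summing over the steps gives

$$\mathrm{dist}(x,x^t)\le k_t\qquad(1\le t\le T).\tag{1}$$

*Most answers move little.* Fix $1\le t<T$. Take the set from Theorem 2 with $k=k_{t+1}$, and apply $v_j\mapsto\psi(v_j-y_j)$ to its members. The resulting set $\mathcal C_t$ approximates $F(z)$ within $a$ in every coordinate, for all $z$ within distance $k_{t+1}$ of $x$. It does not depend on $J_t$, and

$$\ln\bigl(|\mathcal C_t|^2\bigr)\le\frac{16L^2\cdot24Ls_t}{a^2\epsilon_0}\le\frac{s_t}{4L}.$$

For $v,v'\in\mathcal C_t$, let $D(v,v')=\{j:|v_j-v'_j|>3a\}$. A fixed set of at least $M/(2L)$ indices misses $J_t$ with probability at most $e^{-s_t/(2L)}$. So, except with probability $e^{-s_t/(4L)}$, the set $J_t$ meets every $D(v,v')$ of at least that size. Assume that this holds, along with (1).

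Choose $v,v'\in\mathcal C_t$ approximating $F(x^t)$ and $F(x^{t+1})$. Both data sets belong to $G_t$, so their excesses differ by at most $1$ on $J_t$. Hence $|v_j-v'_j|\le2a+1\le3a$ on $J_t$. The set $D(v,v')$ thus misses $J_t$, and must have fewer than $M/(2L)$ elements. Outside it,

$$|F_j(x^{t+1})-F_j(x^t)|\le5a.\tag{2}$$

*The first step.* By (1), $x^1$ differs from $x$ in at most $k_1=144L^3/\epsilon_0\le a^2$ records. Every total differs by at most $a^2$, so its square root differs by at most $a$. Thus $|F_j(x^1)-F_j(x)|\le a$ for all $j$.

*Conclusion.* The exceptional sets in (2) contain at most $M/2$ indices altogether. Every other index satisfies

$$|f_j(x)-y'_j|\le\rho+|F_j(x)-\bar F_j(x^T)|\le\rho+a+5a(T-1)+\tfrac12\le\rho+5aL .$$

We excluded at most $3L$ events. Since $s_t\ge12L^2$, each has probability at most $e^{-3L}$. □

### 4.4 Releasing Every Total

**Release**

1. Set $y=0$, $\rho=0$ and $M=m$.
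2. While $M\ge1$:
   - (a) Set $y=\mathrm{Refine}(y,\rho,M)$.
   - (b) Increase $\rho$ by $5aL$ and halve $M$.
3. Output a data set $\hat x$ minimizing $\|f(\hat x)-y\|_\infty$.

THEOREM 4. *Let $q_1,\dots,q_m:\Sigma^d\to[0,1]$ be arbitrary, and let $\Lambda=400L^5/\sqrt\epsilon$. Release is $\epsilon$-private. For every $x$, with probability at least $1-\beta$, all $j$ satisfy*

$$\Bigl|\sqrt{N_j(\hat x)}-\sqrt{N_j(x)}\Bigr|\le\Lambda,$$

*and therefore*

$$|N_j(\hat x)-N_j(x)|\le2\Lambda\sqrt{N_j(x)}+\Lambda^2 .$$

PROOF. There are at most $\lfloor\log_2m\rfloor+1\le L$ passes, so the privacy cost is at most $L^2\epsilon_0=\epsilon$.

The hypothesis of Theorem 3 holds trivially for the first pass, and each successful pass establishes it for the next. The total failure probability is at most $3L^2e^{-3L}\le e^{-L}\le\beta$.

At the end $M<1$, so no coordinate has error above $\rho\le5aL^2=\Lambda/2$. The data set $x$ is a candidate in step 3, so $\|f(\hat x)-y\|_\infty\le\Lambda/2$ as well. The triangle inequality completes the proof. □

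An algorithm that asks for totals in $R$ adaptively chosen batches can run Release on each batch with parameters $\epsilon/R$ and $\beta/R$. Apart from logarithms, this multiplies $\Lambda$ by $\sqrt R$.

### 4.5 The Covariance Matrix

We now apply Theorem 4 to the matrix of Section 2, using $m=2d^2$ statistics.

THEOREM 5. *For any public preprocessing rule with values in $[-B,B]^d$, an $\epsilon$-private mechanism outputs a data set $\hat x$ such that, with probability at least $1-\beta$, every pair of items with $N_{ij}(x)>\Lambda^2$ satisfies*

$$|\mathrm{Avg}_{ij}(\hat x)-\mathrm{Avg}_{ij}(x)|\le\frac{12B^2\Lambda}{\sqrt{N_{ij}(x)}} .$$

PROOF. For each pair, use the statistics $e_{ui}e_{uj}$ and $e_{ui}e_{uj}(1+\hat r_{ui}\hat r_{uj}/B^2)/2$. Call their totals $N,P$ on $x$, and $\hat N,\hat P$ on $\hat x$. Then $P\le N$, $\hat P\le\hat N$, and $\mathrm{Avg}_{ij}(x)=B^2(2P/N-1)$.

When $N>\Lambda^2$, Theorem 4 gives $\hat N>0$ and bounds the errors of both totals by $3\Lambda\sqrt N$. Hence

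$$\Bigl|\frac{\hat P}{\hat N}-\frac PN\Bigr|\le\frac{|\hat P-P|+(\hat P/\hat N)\,|\hat N-N|}{N}\le\frac{6\Lambda}{\sqrt N}.\qquad\square$$

Definition 1 is unchanged when users and items trade places. The same bound therefore holds for the user–user matrix, with $N_{ij}$ replaced by the number of items that two users have both rated. That matrix was set aside in [19] because it would need too much additive noise.

## 5. LOWER BOUNDS

### 5.1 Accuracy

We include the following form of a known attack [6, 10] to show that the rate in Theorem 4 is the right one.

THEOREM 6. *Let $2\le c\le d$, $1/\epsilon\le N\le n$ and $\delta\le\epsilon/40$. Consider data sets with at most $N$ nonblank records, each having at most $c$ ratings. Suppose an $(\epsilon,\delta)$-private mechanism estimates all co-rating counts of every such data set within $E$, with probability at least $7/8$. Then*

$$E=\Omega\bigl(\min\{\sqrt{N/\epsilon},\ \sqrt c/\epsilon\}\bigr).$$

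PROOF. Let $g=\lfloor1/\epsilon\rfloor$, and let $h$ be the largest power of two not exceeding $\min\{c-1,N/g\}$. Take an $h\times h$ Hadamard matrix $H$ whose first column is all ones, and a uniform $b\in\{0,1\}^h$. Form $h$ groups of $g$ users. Group $i$ rates item $j\in\{1,\dots,h\}$ when $H_{ij}=1$, and rates a further item $0$ when $b_i=1$. Then

$$g\,(H^Tb)_j=2N_{0j}-N_{01}.$$

Accurate answers determine each coordinate of $H^Tb$ within $3E/g$, and hence determine $b$ within Euclidean distance $3E/g$. Rounding recovers all but $36E^2/g^2$ bits.

Changing one bit changes $g$ entries of the data set. By group privacy, any guess of that bit is wrong with probability at least $(1-e/40)/(1+e)\ge1/4$. Comparing the expected numbers of wrong bits gives $h/4\le36E^2/g^2+h/8$. Thus $E\ge g\sqrt h/17$. □

With $c=d$, this matches Theorem 4 up to logarithms for $1/\epsilon\le N\le d/\epsilon$.

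On records with at most $c$ ratings, the matrix of co-rating counts has Euclidean sensitivity at most $\sqrt{2c}$. Gaussian noise, as in [19], then gives maximum error $O(\sqrt{c\log(1/\delta)\log d}/\epsilon)$. Together with Theorems 4 and 6, this proves the optimal rate stated in Section 1.1.

### 5.2 Computation

A *black-box mechanism* receives the data set and an oracle that maps any record $r$ to $(q_1(r),\dots,q_m(r))$. It must be private for every oracle. Release is such a mechanism, and needs at most $\sigma^d$ oracle calls. We show that a number of calls nearly exponential in $d$ is necessary.

THEOREM 7. *Let $n\le2^{\lfloor d/2\rfloor}$ and $d'=\lceil d/2\rceil$. Suppose an $(\epsilon,\delta)$-private black-box mechanism always makes at most $Q$ calls. Suppose also that, for all data sets and all $\{0,1\}$-valued statistics, its estimates satisfy*

$$\frac1m\sum_j\mathbf E\,|\hat N_j-N_j|\le\frac n{12}.$$

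*Then for every integer $1\le t\le d'$,*

$$\frac1{12n}\le e^{t\epsilon}\Bigl(e^{-m/(72n^2)}+Q\Big/\binom{d'}t+t\delta\Bigr).\tag{3}$$

*In particular, let $m=d$ be sufficiently large and let $n\le d^{1/3}$. Then $Q\ge\exp(\Omega(d/n^2))$ if $\delta=0$, and $Q\ge d^{\Omega(\log d)}$ if $\delta\le1/d$.*

PROOF. *The instance.* Give the users distinct fixed patterns on the first $\lfloor d/2\rfloor$ items. User $u$ also rates an independent uniform $t$-subset $S_u$ of the other $d'$ items, always with the same score. This defines $x$.

Draw $p_1,\dots,p_m$ independently and uniformly from $[-1,1]$. Given these, draw independent signs $b_{uj}$ with mean $p_j$. Set $q_j(x_u)=(1+b_{uj})/2$, and let $q_j$ vanish on all other records.

We may assume $\hat N_j\in[0,n]$. Define

$$y_j=2\hat N_j/n-1,\qquad \bar b_j=\frac1n\sum_ub_{uj},\qquad Z_u=\sum_jy_j(b_{uj}-p_j).$$

*Some user can be traced.* Run the mechanism on $x$, and let $g_j(p)=\mathbf E[y_j\mid p_j=p]$. The output depends on $p_j$ only through the signs $b_{1j},\dots,b_{nj}$. Differentiating their product distribution gives

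$$(1-p^2)g_j'(p)=\mathbf E\Bigl[y_j\sum_u(b_{uj}-p)\Bigm|p_j=p\Bigr].$$

Average over $p$ and integrate by parts. Since $\mathbf E[p_j\bar b_j]=1/3$,

$$\mathbf E\Bigl[y_j\sum_u(b_{uj}-p_j)\Bigr]=2\,\mathbf E[p_jy_j]\ge\frac23-2\,\mathbf E|y_j-\bar b_j| .$$

Summing over $j$ and using the accuracy assumption gives $\sum_u\mathbf EZ_u\ge m/3$. Fix a user $u$ with $\mathbf EZ_u\ge m/(3n)$. Since $Z_u\le2m$,

$$\Pr[Z_u\ge m/(6n)]\ge1/(12n).\tag{4}$$

*Deleting $t$ ratings hides that user.* Let $x'$ be $x$ with user $u$'s ratings of $S_u$ deleted. First run the mechanism on $x'$ with a modified oracle that returns zero at $x_u$.

Given $p_1,\dots,p_m$, this run is independent of the signs $(b_{uj})_j$. By Hoeffding's inequality, it has $Z_u\ge m/(6n)$ with probability at most $e^{-m/(72n^2)}$. The run is also independent of $S_u$, so it calls the oracle at $x_u$ with probability at most $Q/\binom{d'}t$.

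Unless it makes that call, it coincides with the run on $x'$ that uses the true oracle and the same coins. So on $x'$ with the true oracle,

$$\Pr[Z_u\ge m/(6n)]\le e^{-m/(72n^2)}+Q\Big/\binom{d'}t.\tag{5}$$

For each fixed instance, $x$ and $x'$ are at distance $t$. Apply group privacy with the true oracle and average over instances. Together with (4) and (5), this proves (3).

*The two cases.* For $\delta=0$, take $t=\lfloor d/(100n^2)\rfloor$. The first term of (3), including the factor $e^{t\epsilon}$, is at most $e^{-d/(300n^2)}=o(1/n)$. As $\binom{d'}t\ge50^t$, we obtain

$$Q\ge(50/e)^t/(24n)=\exp(\Omega(d/n^2)).$$

For $\delta\le1/d$, take $t=\lfloor\frac12\ln d\rfloor$. The first and third terms are both $o(1/n)$, so

$$Q\ge\binom{d'}t\Big/(24n\sqrt d)=d^{\Omega(\log d)}.\qquad\square$$

To compare the bounds, take $\sigma=2$, $m=d$, $\epsilon=1$ and $\beta=1/100$. Release meets the accuracy requirement of Theorem 7 with $n=O(\log^{10}d)$ users and $2^d$ calls. With that many users, every purely private black-box mechanism of this accuracy needs $\exp(\Omega(d/\log^{20}d))$ calls.

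## 6. CONCLUSIONS AND FUTURE WORK

Under per-rating privacy, any polynomial number of bounded per-user statistics, fixed in advance, can be released within polylogarithmic factors of sampling error. The down-weighting and stable preprocessing of [19] are not needed for this accuracy. Some knowledge of the statistics is needed to reach it efficiently.

Three questions remain. The first is the correct power of the logarithm in Theorem 4. The second is whether polynomially many statistics can be answered with the same accuracy when they arrive one at a time, since our mechanism samples from the whole list. The third is whether quasi-polynomially many oracle calls suffice under approximate privacy, which Theorem 7 leaves possible.
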